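# A square-root law for mapping and searching phase diagrams with $C^{1,1}$ free energies using two batches of queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The phase that forms at a point of a parameter space is the one with the lowest free energy, but an experiment often reports only its name. We determine how well such queries can map a cube of fixed dimension $d$, assuming that differences of free energies have bounded, Lipschitz gradients. Islands, tangencies, and multiphase points are allowed. The error of a map is the largest amount by which the free energy of the phase it names exceeds the minimum. A uniform grid of $N$ queries has error $O(N^{-1/d})$. We give a randomized method that issues two batches, of at most $n_1$ and $n_2$ queries, and returns a map with an error bound that is always valid. For $k$ phases, the expected bound is $O((k/(n_1n_2))^{1/d})$. The method is not told $k$, and $k$ can be replaced by the expected number of phases seen in the first batch. For $2\le k\le N$, we show that no method, even a fully sequential one, improves on the worst-case order $(k/N^2)^{1/d}$. When $d\ge2$, this remains true if every phase is connected. For $k>2^{d+1}$ and $n_1,n_2\ge k$, the dependence on each batch size is also optimal.

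*Keywords:* phase diagrams, active learning, adaptive mesh refinement, query complexity

## 1. Introduction

Small regions of a phase diagram are easy to overlook. For example, Engel and Trebin [1] mapped the crystals of the Lennard-Jones-Gauss system with 5500 simulations. Phillips and Voth [2] later found in the same data a further phase, lying between two larger ones.

Phillips [3] proposed issuing experiments in batches on an adaptively refined mesh, using a score that favors large elements, boundaries, and rare labels. That heuristic samples densely in the limit, but no rate is proved for it. Dai and Glotzer [4], Terayama et al. [5], and Zhu et al. [6] demonstrate numerically that other learning methods also save experiments. These studies leave three questions. How much can learning save? How does the saving depend on the number of phases? And how many times must the investigator wait for results before choosing more experiments?

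Here we answer all three in the worst case, up to constants depending on $d$. We assume that free energy differences have bounded, Lipschitz gradients, and we measure the error of a map by its largest excess free energy. For at most $k$ phases and exact labels, the optimal orders are as follows.

| Queries | Optimal error | Range | Theorems |
|---|---|---|---|
| one batch of $N$ | $N^{-1/d}$ | $2^{d+1}<k\le N$ | 4.2 |
| two batches, $n_1$ and $n_2$ | $(k/(n_1n_2))^{1/d}$ | $2^{d+1}<k\le n_1,n_2$ | 3.7, 4.2 |
| $N$ in total, in two or more batches | $(k/N^2)^{1/d}$ | $2\le k\le N$ | 3.7, 4.1 |

Thus an accuracy that costs a grid $G$ queries costs an optimal search about $\sqrt{kG}$ queries, for $2\le k\le G$. A single step of learning achieves the whole saving. The upper bound also covers countably many phases and experiments that return slightly metastable phases.

The closest rigorous results concern different information or geometry. Bachoc et al. [7] show that order $\delta^{-d/2}$ *values* of a function with Lipschitz gradient are necessary and sufficient to approximate a level set deterministically to tolerance $\delta$. For bounded $k$, we reach this order from labels alone. Goldberg and Marmolejo-Cossío [8] learn partitions sequentially at a cost polylogarithmic in the accuracy, but require convex regions. Castro and Nowak [9] treat two noisy classes separated by the graph of a smooth function. Liu et al. [10] certify quantum phase diagrams, given the Hamiltonian and a reference state in each gapped region.

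Our proof borrows from convex approximation, where the exponent $d/2$ goes back to Dudley [11]. We use analogues of Macbeath regions and their overlap property [12, 13]. Pairing a region with its polar body follows Arya et al. [14], and the leave-one-out count is in the manner of Efron [15]. Here the convex function to be approximated is never observed. The new step is to bound its Macbeath regions from below using Voronoi cells formed among queries *with the same label*.

In Section 2, we state the assumptions and the method. In Section 3, we prove its guarantee. In Section 4, we construct examples that give matching lower bounds. Section 5 discusses the scope of the results.

## 2. A Two-Batch Learning Method

Let $\Omega=[0,1]^d$. A *system* has finitely or countably many phases, with free energies $f_i:\Omega\to\mathbb R$ whose minimum is attained at every point. We assume that every difference $\varphi=f_i-f_j$ is differentiable, with

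$$|\nabla\varphi(x)|\le1,\qquad |\nabla\varphi(x)-\nabla\varphi(y)|\le|x-y|. \tag{1}$$

Any finite family of $C^2$ functions satisfies Eqn. 1 in a suitable unit of energy. We write $|\cdot|$ for Euclidean length and for volume, and $C_d,c_d$ for positive constants depending only on $d$.

The *excess* of phase $i$ is $e_i=f_i-\min_jf_j$. It is nonnegative and 1-Lipschitz. A query at $x$ returns a label $\ell(x)$, where $\ell$ is a measurable function, fixed in advance as part of the system, with

$$e_{\ell(x)}(x)\le\eta .$$

The tolerance $\eta\ge0$ is known. Labels are *exact* when $\eta=0$.

A *map* assigns to every $x\in\Omega$ a label $m(x)$ that some query has returned. Its *error* is $\sup_xe_{m(x)}(x)$. A phase $i$ has *depth at least $D$* if, at some point, $f_j-f_i\ge D$ for all $j\ne i$. A map with error less than $D$ must contain every such phase, so the error controls discovery as well as mapping. With exact labels, copying the nearest label on a uniform grid gives error $O(N^{-1/d})$.

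The inputs to the method are the batch sizes $n_1,n_2\ge1$ and $\eta$. When $\eta=0$, it need not know the unit of energy.

### 2.1. Mesh Generation

We first remove the boundary of $\Omega$ by a change of variables. Let

$$\Phi(x)=\tfrac12(1+\sin x_1,\dots,1+\sin x_d).$$

This function takes $\mathbb R^d$ into $\Omega$ and $[-\pi/2,\pi/2]^d$ onto $\Omega$. Its Jacobian has norm at most $1/2$ and is $1/2$-Lipschitz. Hence $\nabla(\varphi\circ\Phi)$ has length at most $1/2$ and is $3/4$-Lipschitz. Until the end of Section 3, we replace $f_i$ and $\ell$ by $f_i\circ\Phi$ and $\ell\circ\Phi$, so that Eqn. 1 holds on all of $\mathbb R^d$.

Let $M=\lceil6(n_1n_2)^{1/d}\rceil$ and $\tau=6/M\le1$. Choose $\xi$ uniformly in $[0,\tau)^d$. The *nodes* are the $M^d$ points of

$$\Lambda=(\xi+\tau\mathbb Z^d)\cap[-3,3)^d .$$

Nodes in $[-2,2]^d$ are called *inner*.

**The first batch** is a uniformly random set $Z$ of $n_1$ nodes. Let $Z_i$ be the set of those with label $i$, and let $K$ be the number of distinct labels seen.

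### 2.2. Scoring Function

Let $B=[-5,5]^d$. For each label $i$ that has been seen, define

$$H_i(x,c)=\tfrac12\min_{z\in Z_i}\left(|c-z|^2-|c-x|^2\right),\qquad V_i(x)=\{c\in B:H_i(x,c)\ge0\}.$$

The function $H_i$ is concave in $c$, being a minimum of affine functions. The polytope $V_i(x)$ is the Voronoi cell that $x$ would have among the queries labeled $i$. The *score* of a node is

$$\lambda(x)=\min_i|V_i(x)|\quad(x\notin Z),\qquad\lambda(x)=0\quad(x\in Z). \tag{2}$$

With $W=\sum_{x\in\Lambda}\lambda(x)$ and $\gamma=960^{-d}(d!)^{-2}$, set

$$\epsilon=\max\left\{\eta,\ \tau,\ \tau\left(\frac{W}{\gamma n_2}\right)^{1/d}\right\},\qquad\delta=(5+\sqrt d)\,\epsilon. \tag{3}$$

The method reports $\delta$ as its error bound. If $\epsilon>1$, it assigns one seen label to all of $\Omega$ and stops. Otherwise it continues as follows.

### 2.3. Mesh Refinement

A node $y$ is *settled by $i$* if $H_i(y,c)<\epsilon$ for every $c\in B$. Every node of $Z$ is settled by its own label. If no label settles $y$, choose $i$ attaining the minimum in Eqn. 2 and define

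$$P(y)=\{h\in\mathbb R^d:\ |h\cdot(c-y)|\le\epsilon/12\ \text{ for all }c\in V_i(y)\}. \tag{4}$$

This symmetric convex set is thin in the directions in which the Voronoi cell is long.

For each inner node $x$ we perform a *descent*, starting from $y=x$. While $y$ is unsettled and some node $y'\in x+P(y)/80$ has $\lambda(y')<\lambda(y)$, we replace $y$ by $y'$. The score decreases, so the descent ends. If its final node $y$ is unsettled, then $x$ is given the *mesh element*

$$T(x)=\Lambda\cap\big(x+P(y)/80\big).$$

We greedily select a maximal family of pairwise disjoint elements. **The second batch** consists of their centers $x$.

Inner nodes are now labeled by two rules.

1. If the descent for $x$ ended at a settled node, $x$ receives a label that settles that node.
2. Otherwise, $T(x)$ meets a selected element $T(x')$, and $x$ receives $\ell(x')$.

Finally, for $t\in[-\pi/2,\pi/2]^d$, the point $\Phi(t)$ receives the label of an inner node nearest to $t$.

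For fixed $d$, these steps take a number of real arithmetic operations polynomial in $n_1n_2$. They involve volumes of, and linear programs over, polyhedra with at most $n_1+2d$ facets.

## 3. Mathematical Analysis

We will show that the total score is small, that each mesh element uses up a definite amount of it, and that a label remains nearly stable across an element. We begin with the total score.

**Theorem 3.1.** *The score satisfies $\tau^d\,\mathbb EW\le60^d\,\mathbb EK/n_1$.*

*Proof.* Fix $\xi$ and write $n=n_1$. Let $\kappa_j$ be the expected number of labels on a uniformly random set of $j$ nodes. For $x\in Z'\subseteq\Lambda$, let $v(x,Z')$ be the volume in $B$ of the Voronoi cell of $x$ among the points of $Z'$ labeled $\ell(x)$.

If $x\notin Z$, then $\lambda(x)\le v(x,Z\cup\{x\})$. Indeed, the right side is $|V_{\ell(x)}(x)|$ if $\ell(x)$ has been seen, and is $|B|$ otherwise.

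The cells belonging to any one label tile $B$. Hence $\sum_{x\in Z'}v(x,Z')$ equals $10^d$ times the number of labels on $Z'$. Counting the pairs $(Z,x)$ through $Z'=Z\cup\{x\}$ gives

$$\mathbb E[W\mid\xi]\le\binom{M^d}{n}^{-1}\binom{M^d}{n+1}10^d\kappa_{n+1}\le(10M)^d\,\frac{\kappa_{n+1}}{n+1}.$$

Deleting a random point from a set of $n+1$ points removes any given label with probability at most $1/(n+1)$. Thus $\kappa_{n+1}/(n+1)\le\kappa_n/n$. We use $M\tau=6$ and average over $\xi$. ∎

In 3.2–3.6 we assume that $\epsilon\le1$. We first connect the Voronoi cells to the free energies.

**Theorem 3.2.** *For each seen label $i$ and each $y\in[-4,4]^d$, there is a point $c\in B$ such that*

$$e_i(z)\ge e_i(y)+\tfrac12\left(|c-y|^2-|c-z|^2\right)\quad\text{for all }z, \tag{5}$$

$$H_i(y,c)\ge e_i(y)-\epsilon. \tag{6}$$

*In particular, if a node $y$ is settled by $i$, then $e_i(y)\le2\epsilon$.*

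*Proof.* Let $j$ minimize the free energy at $y$, and put $\varphi=f_i-f_j$. Then $e_i\ge\varphi$, with equality at $y$. The point $c=y+\nabla\varphi(y)$ lies in $B$. By Eqn. 1,

$$\varphi(z)\ge\varphi(y)+(c-y)\cdot(z-y)-\tfrac12|z-y|^2,$$

which gives Eqn. 5. Eqn. 6 follows because $e_i(z)\le\eta\le\epsilon$ on $Z_i$. ∎

Next we describe the region over which a label can be copied. Write

$$\Delta_hg(x)=g(x+h)+g(x-h)-2g(x).$$

Fix any phase, called $1$, and let

$$g_i(x)=f_1(x)-f_i(x)+|x|^2,\qquad u=\max_ig_i .$$

By Eqn. 1, each $g_i$ is convex and $0\le\Delta_hg_i\le3|h|^2$. Thus $u$ is convex. Also, $e_i=u-g_i$.

**Definition 3.3.** *The safe region at $x$ is $S(x)=\{h:\Delta_hu(x)\le\epsilon\}$.*

This symmetric convex set plays the role of a Macbeath region. It is not known to the method.

**Theorem 3.4.** *(a) If $x-y\in S(y)$, then $e_i(x)\le2e_i(y)+\epsilon$ for every phase $i$.*

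*(b) If $y-x\in S(x)/8$, then $S(x)\subseteq4S(y)$ and $S(y)\subseteq4S(x)$.*

*Proof.* For (a), let $h=x-y$. Then $\Delta_he_i(y)\le\Delta_hu(y)\le\epsilon$, and $e_i(y-h)\ge0$.

For (b), suppose at first only that $y-x\in S(x)/2$. Subtracting a supporting affine function does not change second differences, so we may take $u\ge0=u(x)$. Then $u\le\epsilon$ on $x+S(x)$. If $h\in S(x)$, both points $y\pm h/2$ lie in $x+S(x)$, so $\Delta_{h/2}u(y)\le2\epsilon$. The second difference is convex in $h$ and vanishes at $h=0$. Therefore $\Delta_{h/4}u(y)\le\epsilon$, and $S(x)\subseteq4S(y)$.

If $y-x\in S(x)/8$, it follows that $x-y\in S(y)/2$. Exchanging $x$ and $y$ gives the other inclusion. ∎

The central step is to show that the computable set $P(y)$ is both safe and large.

**Theorem 3.5.** *If $y$ is an unsettled node, then $P(y)$ is contained in $S(y)$ and in the open unit ball, and*

$$\lambda(y)\,|P(y)|\ge(\epsilon/6)^d(d!)^{-2}. \tag{7}$$

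*Proof.* Let $i$ be the label used in Eqn. 4, and put $V=V_i(y)$. Since $y$ is unsettled, some $c_0\in B$ has $H_i(y,c_0)\ge\epsilon$. Both $y$ and $c_0$ lie in $V$.

We first find a ball in $V$. For $z\in Z_i$, the affine function $A_z(c)=\frac12(|c-z|^2-|c-y|^2)$ has gradient $y-z$. Thus, for $|v|^2\le\epsilon/2$,

$$A_z\left(\tfrac{y+c_0}2+v\right)\ge\tfrac14|y-z|^2+\tfrac\epsilon2-|v|\,|y-z|\ge\tfrac\epsilon2-|v|^2\ge0 .$$

This point is the midpoint of $y+2v$ and $c_0$, so it lies in $B$. Hence $V$ contains a ball of radius $\sqrt{\epsilon/2}$. By Eqn. 4, every $h\in P(y)$ satisfies $|h|\sqrt{\epsilon/2}\le\epsilon/12$, that is,

$$|h|^2\le\epsilon/72. \tag{8}$$

Now fix $h\in P(y)$. Let $c$ be the point given by Theorem 3.2 at $y+h$, and put $t=h\cdot(c-y)$. Eqn. 5, with $z=y$, gives

$$e_i(y+h)-e_i(y)\le t .$$

Eqn. 6 gives

$$H_i(y,c)=H_i(y+h,c)-t+\tfrac12|h|^2\ge-\epsilon-t .$$

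We claim that $t\le2\epsilon/5$. We may assume $t>0$. Let $\theta=\epsilon/(2\epsilon+t)$. By concavity,

$$H_i\big(y,\theta c+(1-\theta)c_0\big)\ge-\theta(\epsilon+t)+(1-\theta)\epsilon=0,$$

so $\theta c+(1-\theta)c_0\in V$. Applying Eqn. 4 to this point and to $c_0$ gives $\theta t\le\epsilon/6$, which rearranges to the claim.

The same argument applies to $-h$. With Eqn. 8, we obtain

$$\Delta_hu(y)=\Delta_he_i(y)+\Delta_hg_i(y)\le\tfrac45\epsilon+\tfrac1{24}\epsilon<\epsilon .$$

Thus $P(y)\subseteq S(y)$.

Finally, choose $v_1,\dots,v_d\in V-y$ to maximize $J=|\det(v_1,\dots,v_d)|>0$. The simplex spanned by $0,v_1,\dots,v_d$ shows that $\lambda(y)\ge J/d!$. By Cramer's rule, every vector of $V-y$ has coordinates in $[-1,1]$ in this basis. Hence $P(y)$ contains $\{h:\sum_j|h\cdot v_j|\le\epsilon/12\}$, which has volume $(\epsilon/6)^d/(d!\,J)$. This proves Eqn. 7. ∎

**Corollary 3.6.** *Every node visited by the descent for $x$ lies in $x+S(x)/20$. If $x$ is given a mesh element, then*

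$$T(x)\subseteq x+S(x)/20,\qquad\sum_{p\in T(x)}\lambda(p)\ge\gamma(\epsilon/\tau)^d .$$

*Proof.* If $y\in x+S(x)/20$ is unsettled, Theorems 3.5 and 3.4(b) give

$$P(y)/80\subseteq S(y)/80\subseteq S(x)/20 .$$

Both containments follow by induction along the descent.

Let $y$ be the final node. We count lattice points by the Blichfeldt–van der Corput argument [16]. By averaging, some translate of $P(y)/160$ contains at least $|P(y)|/(160\tau)^d$ points of $\tau\mathbb Z^d$. Subtracting one of them from all of them gives as many lattice vectors in $P(y)/80$. These have length less than $1$, and $x$ is inner, so each gives a node of $T(x)$. Because the descent has stopped, each of these nodes has score at least $\lambda(y)$. Eqn. 7 completes the proof. ∎

We can now prove the guarantee.

**Theorem 3.7.** *For every system satisfying Eqn. 1, and every outcome of the random choices, the second batch has at most $n_2$ queries and the map has error at most $\delta$. Moreover,*

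$$\mathbb E\,\delta^d\le C_d\left(\frac{\mathbb EK}{n_1n_2}+\eta^d\right). \tag{9}$$

*In particular, with exact labels and at most $k$ phases, $\mathbb E\,\delta\le C_d\,(k/(n_1n_2))^{1/d}$.*

*Proof.* Eqn. 9 follows from Eqn. 3, Theorem 3.1, and the inequalities $\tau^d\le1/(n_1n_2)$ and $K\ge1$. The last statement follows by Jensen's inequality.

If $\epsilon>1$, any seen label has excess at most $\eta+\sqrt d\le\delta$ throughout $\Omega$. So assume that $\epsilon\le1$. The selected elements are disjoint. By Corollary 3.6 and Eqn. 3, their number is at most $W\tau^d/(\gamma\epsilon^d)\le n_2$.

Suppose an inner node $x$ receives label $i$ by rule 1, from the settled node $y$. Corollary 3.6 and Theorem 3.4(b) give $x-y\in S(x)/20\subseteq S(y)$. By Theorems 3.2 and 3.4(a), $e_i(x)\le5\epsilon$.

Suppose instead that $x$ receives $i=\ell(x')$ by rule 2. Take $p\in T(x)\cap T(x')$. Theorem 3.4(b) gives $S(x)\subseteq4S(p)\subseteq16S(x')$. Therefore

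$$x-x'=(x-p)+(p-x')\in\tfrac{17}{20}S(x'),$$

and $e_i(x)\le2\eta+\epsilon\le3\epsilon$.

Every point of $[-\pi/2,\pi/2]^d$ is within $\tau\sqrt d\le\epsilon\sqrt d$ of an inner node. Since $e_i$ is 1-Lipschitz, the error is at most $(5+\sqrt d)\epsilon=\delta$. ∎

Only phases seen in the first batch enter Eqn. 9. The bound is therefore useful even when there are infinitely many phases.

**Corollary 3.8.** *Fix a system satisfying Eqn. 1 with exact labels, and take $n_1=n_2=n$. Then $\mathbb E\,\delta=o(n^{-1/d})$. Let $p_i$ be the fraction of $[-3,3]^d$ labeled $i$, in the variables of Section 2.1. If $p_i=O(i^{-\alpha})$ for some $\alpha>1$, then $\mathbb E\,\delta=O(n^{-(2-1/\alpha)/d})$.*

*Proof.* Because of the random shift $\xi$, the expected size of $Z_i$ is $np_i$. Thus $\mathbb EK\le\sum_i\min(1,np_i)$. This sum is $o(n)$ by dominated convergence, and is $O(n^{1/\alpha})$ under the power law. Apply Eqn. 9. ∎

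## 4. Worst-Case Examples

In this section we return to the original variables on $\Omega$, and all labels are exact. Each example hides one phase. The lower bounds therefore hold even if the only goal is discovery.

### 4.1. Sequential Searches

**Theorem 4.1.** *Let $2\le k\le N$. For every randomized method that makes at most $N$ queries, in any number of batches, there is a system with at most $k$ phases and $C^\infty$ free energies satisfying Eqn. 1 in which a phase of depth at least $c_d(k/N^2)^{1/d}$ is missed with probability at least $1/2$. If $d\ge2$, every phase can be taken to occupy a connected region.*

*Proof.* Suppose first that $k<4^d+2$. Place at least $2N$ disjoint closed balls of radius $\rho\ge c_dN^{-1/d}$ in the interior of $\Omega$. When every answer is $1$, one of these balls, with center $a$, is queried with probability at most $1/2$. Take $f_1=0$ and

$$f_2(x)=\frac{|x-a|^2-\rho^2}{2\sqrt d}.$$

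This island has depth $\rho^2/(2\sqrt d)$, as required.

Now let $k\ge4^d+2$. Let $q$ be the largest even integer with $q^d\le k-2$, and put $s=N^{-1/d}/100$. Then $q\ge c_dk^{1/d}$ and $qs\le1/100$. The labels are $0$, $*$, and the elements of $(\mathbb Z/q\mathbb Z)^d$.

*The reference labeling.* For each random seed, the method can query at most $\sum_{j<N}k^j$ points over all sequences of answers. The expected counting measure of this set is finite, so only countably many coordinate hyperplanes have positive measure. Choose a cubical grid of spacing $s$ that uses none of them.

Let $Q$ be the union of the closed grid cells contained in $[1/8,7/8]^d$. Define $\ell_0=0$ outside $Q$. On each cell of $Q$, let $\ell_0$ be the index of the cell modulo $q$. A point shared by several cells takes the label of one of them.

Let $\mu(A)$ be the expected number of queries in $A$ when the answers come from $\ell_0$. Then $\mu(\Omega)\le N$, and the grid hyperplanes have $\mu$-measure zero. There are at least $4N$ grid vertices in $[1/4,3/4]^d$. For one of them, $a$, the set

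$$O=\{x:\|x-a\|_1\le s/4\}$$

has $\mu(O)\le1/4$.

*The free energies.* The cube $Q_a=a+[-qs/2,qs/2]^d$ lies in the interior of $Q$. It contains exactly one cell with each residue label $i$. Let $\sigma_i\in\{\pm1\}^d$ describe the orthant about $a$ that contains this cell.

Fix a smooth function $\chi_0\ge0$, supported in $(-1/2,1/2)^d$, with $\chi_0(0)=1$. Put $\chi(x)=\chi_0((x-a)/(qs))$ and

$$f_0=0,\qquad f_i=-\beta\chi(x)\,\sigma_i\cdot(x-a),\qquad f_*=-\beta\chi(x)\,s/4 .$$

Their gradients are bounded by $C_d\beta$ and their Hessians by $C_d\beta/(qs)$. Taking $\beta=c_dqs$, with $c_d$ small, makes Eqn. 1 hold with both right sides halved. The minimum free energy is

$$-\beta\chi(x)\max\{\|x-a\|_1,\ s/4\}.$$

Thus a labeling $\ell$ is exact provided that

(i) $\ell=*$ on $O$, and

(ii) each interior point of $Q_a$ outside $O$ has a residue label $i$ and lies in the closed orthant $\sigma_i$.

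At $a$, the phase $*$ lies below all others by $\beta s/4\ge c_d(k/N^2)^{1/d}$. The labeling equal to $*$ on $O$ and to $\ell_0$ elsewhere satisfies (i) and (ii), and $*$ is missed with probability at least $3/4$. This proves everything except connectedness.

*Connected regions.* Let $d\ge2$. The interior of each cell of $Q$, with $O$ removed, is open and convex. Choose a nonempty compact convex *core* in each, so large that the part of $Q$ outside the cores has $\mu$-measure at most $1/2$.

Divide each orthant about $a$ into convex cones $\Gamma_i$ with apex $a$ and nonempty interior, one for each label $i$ belonging to that orthant. Define $\ell'$ to be $*$ on $O$, $0$ outside $Q$, and $i$ on the convex set $(\Gamma_i\cap Q)\setminus O$. Shared faces may be assigned to any cone containing them. The regions of $\ell'$ are connected, and (i) and (ii) hold.

Call the following connected open sets *zones*: the shell $\operatorname{int}Q\setminus Q_a$, and the $2^d$ parts of $\operatorname{int}Q_a\setminus O$ in the open orthants. Each core lies in a zone. If its label is $i$, that zone meets the interior of $\Gamma_i$.

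Choose a point in each core. There is a diffeomorphism, compactly supported in the zones, that moves every chosen point into the interior of its cone. To obtain it, move the points one at a time to new, distinct targets by the homogeneity lemma [17]. The other points can be held fixed, since a zone stays connected when finitely many points are removed.

A small neighborhood of each chosen point is carried into the same cone. Precede this diffeomorphism by one that shrinks each core into that neighborhood, using a radial flow supported in its open cell outside $O$. Call the composition $\Psi$.

The labeling $\ell=\ell'\circ\Psi$ has connected regions. It satisfies (i) and (ii), because $\Psi$ preserves each zone and fixes all other points. It agrees with $\ell_0$ on the cores and outside $Q$. With probability at least $1/2$, the method therefore receives the same answers from $\ell$ as from $\ell_0$, and misses $*$. ∎

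The example does not depend on ties over open sets. From each $f_j$ we may subtract a small multiple of a smooth nonnegative function that is positive exactly on the interior of region $j$. Each phase is then the unique minimizer in the interior of its region, and all conclusions are preserved.

### 4.2. Searches with One or Two Batches

The next example shows that a large second batch makes up for a small first batch only in the way that Eqn. 9 describes. Its free energies are affine, so each phase is stable on a convex region.

**Theorem 4.2.** *Let $k>2^{d+1}$ and $n_1,n_2\ge k$. For every randomized method with two batches of at most $n_1$ and $n_2$ queries, there is a system of at most $k$ affine free energies satisfying Eqn. 1 in which a phase of depth at least $c_d(k/(n_1n_2))^{1/d}$ is missed with probability at least $1/2$. For a single batch of $N\ge k$ queries, the same holds with depth $c_dN^{-1/d}$.*

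*Proof.* Let $q\ge1$ be the largest integer with $(q+1)^d+2^d+1\le k$. Then $c_dk^{1/d}\le q\le k^{1/d}$. Put

$$s=\frac1{2q},\qquad\rho=\frac{n_1^{-1/d}}{48},\qquad r=\frac{q\rho\,n_2^{-1/d}}{32}.$$

Note that $r\le\rho<s$.

Choose $t$ uniformly in $[1/4,1/4+s)^d$. Choose $a$ uniformly among the $q^d$ points $t+s\{0,\dots,q-1\}^d$, so that $a$ is uniform in $[1/4,3/4)^d$. Then choose $b$ uniformly subject to $\|b-a\|_1\le\rho/4$.

The convex function

$$v(x)=\sum_{j=1}^d\sum_{m=0}^{q-1}|x_j-t_j-ms|$$

is affine on each of $(q+1)^d$ boxes. Let $\ell_t$ label the points of $\Omega$ by the index of their box, using half-open boxes. Subtract from $v$ a supporting affine function at $a$, and call the result $\tilde v$. Its slope in each coordinate has size at most $2q$, so $0\le\tilde v\le2q\|x-a\|_1$. Define

$$U_0=\|x-a\|_1+\frac{\tilde v(x)}{2q},\qquad U_1=\rho+\tfrac12\|x-b\|_1,\qquad U_*=\rho+r .$$

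These convex functions have $(q+1)^d$, $2^d$, and one affine pieces, respectively. The pieces of $U_0$ correspond to the boxes. Take all the pieces, multiplied by $-1/(4\sqrt d)$, as free energies. Each piece has gradient of length at most $2\sqrt d$, so Eqn. 1 holds.

At $b$ we have $U_0\le\rho/2$ and $U_1=\rho$. The phase $*$ thus has depth at least

$$\frac r{4\sqrt d}\ge c_d\left(\frac k{n_1n_2}\right)^{1/d}.$$

It can be returned only where $\|x-b\|_1\le2r$. Where $\|x-a\|_1>3\rho$, we have $U_0>\max(U_1,U_*)$, and we let the answer be $\ell_t(x)$.

The first batch is independent of $a$. It contains a point with $\|x-a\|_1\le3\rho$ with probability at most $n_12^d(6\rho)^d=4^{-d}$.

Let $Y$ be the second batch that the method would issue if its first answers came from $\ell_t$. Given $t$ and the random seed, $Y$ is fixed, while $b$ is uniform on $q^d$ disjoint $\ell_1$-balls of radius $\rho/4$. Hence $Y$ contains a point with $\|x-b\|_1\le2r$ with probability at most

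$$\frac{n_2(2r)^d}{q^d(\rho/4)^d}=4^{-d}.$$

If neither event occurs, the actual second batch is $Y$ and $*$ is missed. By averaging, some fixed $(t,a,b)$ gives a probability of missing $*$ of at least $1/2$. For a single batch, take $n_1=N$ and $n_2=k$, and leave the second batch empty. ∎

## 5. Conclusions

Under Eqn. 1, in fixed dimension and with exact labels, the optimal worst-case error for mapping $k$ phases with $N$ queries has order $(k/N^2)^{1/d}$ for $2\le k\le N$. Two batches attain it.

The analysis also gives a precise form to two observations of Phillips [3]. The first is that islands are hard to find. For bounded $k$, searching for one island already costs as much, in order, as mapping any diagram. The second is that rare labels deserve as much attention as common ones. In Theorem 3.1, the Voronoi cells of each label tile the same box, so each phase receives the same allowance of score regardless of its size.

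The results have limits. The error is measured in free energy, so boundaries between nearly degenerate phases are located less sharply than others. The constants are large and have not been optimized, and the method has not been tested numerically. The example in Theorem 4.1 controls only two derivatives, and its connected regions may be very contorted. It remains open whether bounds on higher derivatives reduce the dependence on $k$ for sequential searches, and whether a deterministic first batch can attain the same rate.
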